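# Fused Regression with an Imperfect Graph: Sharp Asymptotic Minimax Risk and a Planted Clique Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Fused-Lasso relies on an expert graph that is meant to connect equal regression coefficients. We determine what an imperfect graph is worth. Its edges are independent with arbitrary probabilities, so deterministic adversarial graphs are allowed. Each member of a group of equal non-null coefficients must be linked, on average, to a fraction at least $\theta_1$ of the group, and each other vertex to a fraction at most $\theta_0<\theta_1$. Let $K$ be the Kullback–Leibler divergence between these two Bernoulli laws, and suppose that their odds ratio is bounded and $pK\to\infty$.

In the Gaussian linear model with known variance, we obtain a prediction risk of at most $(1+o(1))\,\sigma^2d\log^2(pK)/(nK)$ for every design, whatever the sizes and values of the $d$ groups. For orthogonal designs and $d\le\sqrt{pK}$, this is the minimax risk, constant included. For orthogonal designs and fixed $d,\theta_0,\theta_1$, the best polynomial-time rate is $p^{1/2+o(1)}\sigma^2/n$ under a planted clique hypothesis. The Adaptive Generalized Fused-Lasso then has worst-case risk at least of order $p\sigma^2/n$, however it is tuned.

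## 1 Introduction

Regression relates a response to $p$ covariates through a vector of coefficients $\beta^*$. With $n$ observations, least squares predicts with an error of order $p/n$. If only $p_0$ coefficients are non-null, the Lasso reduces this to $p_0\log(p)/n$ under conditions on the design. A further gain is expected when many coefficients are equal. To obtain it, the Fused-Lasso (Tibshirani et al., 2005) and its generalization (Höfling et al., 2010) penalize differences of coefficients along the edges of a graph chosen by an expert.

Viallon et al. (2013, 2016) added the adaptive weights of Zou (2006) to this penalty and proved oracle properties for fixed $p$. Their work raises two questions. The first, which they single out in their discussion, is whether $p_0$ can be replaced in high-dimensional prediction bounds by the number $s_0$ of connected groups of equal non-null coefficients. The second is how performance depends on the quality of the graph. They measured this quality by a sensitivity and a specificity, and studied it by simulation.

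Later bounds for general graphs are expressed through the edges that join unequal coefficients. This holds for total variation denoising (Hütter and Rigollet, 2016), for weighted and unweighted $\ell_0$ penalties (Fan and Guan, 2018), and for generalized linear models (Xu et al., 2020). When a fixed proportion of pairs is wrongly connected at random, these bounds grow with the size of the groups. Nandy and Sen (2023) derived Bayes-optimal errors for regression with a noisy network, under a known generative model, a Gaussian design and $n\asymp p$.

Related problems arise in community detection. For deterministic graphs, our condition on a group is essentially that of an $(\alpha,\beta)$-cluster (Mishra et al., 2007). Such a cluster is determined by the votes of a few of its members (Arora et al., 2012; Balcan et al., 2013), an idea that we use throughout. Recovery thresholds for one random community are due to Hajek et al. (2017) and, with side information, to Saad and Nosratinia (2020).

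Here we treat the two questions together. Section 2 introduces the model and an estimator. Section 3 first shows that, in the worst case, the Adaptive Generalized Fused-Lasso gains at most a constant factor over least squares when the graph has a fixed rate of wrong edges. We then prove that any fixed advantage over chance, holding at every vertex, allows the number of groups to replace $p_0$. No condition on the design or on the separation of the groups is needed. The price is a second logarithm, which is unavoidable, and we find its exact constant. Finally, for a fixed number of groups, we identify the best polynomial-time rate under a planted clique hypothesis. Section 4 applies the results to the random graphs of Viallon et al. Proofs are in the Appendix.

## 2 Fused regression with an imperfect graph

### 2.1 Model and loss functions

Let $X$ be an $n\times p$ design matrix, fixed unless stated otherwise, with $p\ge2$. We omit the intercept. Our main model is
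$$Y=X\beta^*+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
with $\sigma$ known. We also consider the logistic model, with independent responses and $\mathbb P(Y_i=1)=\operatorname{logit}^{-1}((X\beta^*)_i)$. The loss of a linear predictor $\eta\in\mathbb R^n$ is
$$J(\eta)=\sum_i\{\psi(\eta_i)-Y_i\eta_i\},$$
where $\psi(x)=x^2/2$ in the linear case and $\psi(x)=\log(1+e^x)$ in the logistic case.

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$, with adjacency matrix $(G_{j\ell})$ and $G_{jj}=0$. Given the maximum likelihood estimate $\tilde\beta$, the Adaptive Generalized Fused-Lasso $\hat\beta^{\rm ad}$ minimizes
$$J(X\beta)+\lambda_1\sum_j\frac{|\beta_j|}{|\tilde\beta_j|^{\gamma}}+\lambda_2\sum_{(j,\ell)\in E}\frac{|\beta_j-\beta_\ell|}{|\tilde\beta_j-\tilde\beta_\ell|^{\gamma}}.$$
The non-adaptive version corresponds to $\gamma=0$.

The *groups* of a vector $\beta$ are the non-empty sets $\{j:\beta_j=b\}$ with $b\ne0$. Their number is $d_0(\beta)$. The quantity $s_0$ counts the connected components of the groups, so $d_0\le s_0\le p_0$. We write $1_A$ for the indicator vector of a set $A$.

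### 2.2 Suitability of the graph

The edges are independent of one another and of the noise, with unknown probabilities $P=(P_{j\ell})$ that may depend on $\beta^*$. A deterministic graph corresponds to $P_{j\ell}\in\{0,1\}$.

Fix $0<\theta_0<\theta_1<1$ and a non-empty set $A$. We call a vertex $j$ *regular* for $A$ when
$$\sum_{\ell\in A\setminus\{j\}}P_{j\ell}\ge\theta_1(|A|-1)\ \text{ if } j\in A,\qquad \sum_{\ell\in A}P_{j\ell}\le\theta_0|A|\ \text{ if } j\notin A. \tag{1}$$
Thus $\theta_1$ is a sensitivity and $1-\theta_0$ a specificity, both measured at vertex $j$. Global criteria would be too weak, since they can be close to one while a fixed proportion of the vertices are isolated. Nothing is assumed about edges between null coefficients.

Let $m(A)$ be the number of vertices that are not regular for $A$, and let $m(\beta)$ be the sum of $m(A)$ over the groups of $\beta$. Define
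$$\mathcal C_d=\{(\beta^*,P):d_0(\beta^*)\le d,\ m(\beta^*)=0\},\qquad \mathcal R_d=\inf_{\hat\beta}\sup_{\mathcal C_d}\frac1n\,\mathbb E\|X(\hat\beta-\beta^*)\|^2,$$
where the expectation is over both $Y$ and $G$. Our results involve
$$K=\theta_1\log\frac{\theta_1}{\theta_0}+(1-\theta_1)\log\frac{1-\theta_1}{1-\theta_0},\qquad L=\log(pK).$$

### 2.3 An estimator based on sequential votes

We use the graph to define a probability $\pi_G$ on subsets of $V$. Take $\omega=(k,T,a_0,a_1)$, with integers $1\le T\le k\le p$ and $a_0,a_1\in\{i/p^2:0<i<p^2\}$. Set
$$r_{j\ell}=G_{j\ell}\log\frac{a_1}{a_0}+(1-G_{j\ell})\log\frac{1-a_1}{1-a_0}.$$
Given seeds $v_1,\dots,v_t$, the score of any other vertex is $S_t(j)=\sum_{i\le t}r_{jv_i}$. Let $\pi_\omega$ be the law of the following random set.

1. For $t=0,\dots,T-1$, draw $v_{t+1}$ among the unused vertices with probability proportional to
$$w_t(j)=\min\{1,(k/p)e^{S_t(j)}\}+1/p.$$
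2. If $T=k$, return the seeds. Otherwise, add each other vertex $j$ to them independently, with probability
$$(1-1/p)\operatorname{logit}^{-1}(S_T(j))+1/(2p).$$

The law $\pi_G$ gives weight $1/2$ to the average of the $\pi_\omega$. With the remaining weight, it draws a uniform size in $\{1,\dots,p\}$ and then a uniform set of that size.

Each tuple of sets $(A_1,\dots,A_d)$, $0\le d\le p$, defines a model $M=\operatorname{span}(X1_{A_1},\dots,X1_{A_d})$. We give it a probability $\pi(M)$ proportional to $2^{-d-1}\prod_a\pi_G(A_a)$; normalization can only increase these weights. In the linear case, $X\hat\beta$ is the aggregate of these models described in Lemma 5. In the logistic case, it is the penalized likelihood estimate of Lemma 6. Neither uses $d$, $\theta_0$ or $\theta_1$.

## 3 Theoretical results

We use the following assumptions. Constants $c,C>0$ may change from line to line.

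- **AG.** The odds ratio is bounded: $\theta_1(1-\theta_0)/\{\theta_0(1-\theta_1)\}\le e^B$.
- **AO.** The design is orthogonal: $X^TX=nI_p$.

Assumption AG allows $\theta_0$ and $\theta_1$ to depend on $p$. It covers sparse graphs and graphs that are barely better than chance.

We begin with the fused penalty itself.

**Proposition 1.** *Consider the linear model under AO, and fix $b>0$ and $\theta_0,\theta_1\in(0,1)$. For $A\subseteq V$, let $\beta^*=b\sigma n^{-1/2}1_A$. Let edges have probability $\theta_0$ between $A$ and its complement, and probability $\theta_1$ elsewhere. There is $c=c(b,\theta_0)>0$ such that, for all large $p$ and some $A$,*
$$\mathbb E\inf_{\lambda_1,\lambda_2,\gamma\ge0}\frac1n\|X(\hat\beta^{\rm ad}-\beta^*)\|^2\ge c\,\frac{\sigma^2p}{n}.$$

There is only one group here, and the tuning may use the true vector. In contrast, the estimator of Section 2.3 satisfies an oracle inequality in which the sizes of the groups do not appear.

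**Theorem 2.** *Let $X$ and $P$ be arbitrary. Assume AG and $L\ge C$, where $C$ depends only on $B$.*

*(i) In the linear model, for every $\beta\in\mathbb R^p$ and $d\ge\max\{1,d_0(\beta)\}$,*
$$\mathbb E\|X(\hat\beta-\beta^*)\|^2\le\|X(\beta-\beta^*)\|^2+\sigma^2\Big\{\Big(1+\frac C{\sqrt L}\Big)\frac{dL^2}{K}+C\,m(\beta)\log p\Big\}.$$
*With no assumption on the graph, the left side is also at most an absolute constant times $\sigma^2\max(p_0,1)\log p$.*

*(ii) In the logistic model, suppose that $\|X\beta^*\|_\infty\le H$ for a known $H$. For $d\ge\max\{1,d_0(\beta^*)\}$,*
$$\mathbb E\|X(\hat\beta-\beta^*)\|^2\le C(B,H)\{dL^2/K+m(\beta^*)\log p\}.$$

Our main result is that the leading term in (i) is exact.

**Theorem 3.** *Consider the linear model under AG and AO, with $L\ge C=C(B)$. If $1\le d\le\sqrt{pK}$, then*
$$\big(1-CL^{-1/8}\big)\frac{\sigma^2d\log^2(pK)}{nK}\le\mathcal R_d\le\big(1+CL^{-1/2}\big)\frac{\sigma^2d\log^2(pK)}{nK}.$$
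*If only $d\le(pK)^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, the upper bound remains valid, and the lower bound holds with factor $\varepsilon^2-o(1)$ as $L\to\infty$.*

The lower bound uses independent errors at constant rates. Allowing an adversary to arrange the errors, subject to (1), therefore costs nothing more to first order.

For fixed $\theta_0,\theta_1$, each group in that construction induces a dense Erdős–Rényi graph, so $\mathbb Es_0=O(d)$. Hence no estimator has risk of order $\sigma^2\mathbb E(s_0)\log(p)/n$ over $\mathcal C_d$. The bound sought by Viallon et al. holds on this class with $\log^2p$ in place of $\log p$.

The estimator of Theorem 2 involves exponentially many models. To study what can be computed, we use the following hypothesis, in the fixed-density form considered by Hajek et al. (2015).

- **PC.** For no $\varepsilon>0$ and no sequence $k_N\le N^{1/2-\varepsilon}$ does a randomized polynomial-time test distinguish, with errors tending to zero, the Erdős–Rényi graph $G(N,\theta_0)$ from the same graph with a planted clique of size $k_N$.

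As usual, algorithms read real data to polynomially many bits (see Ma and Wu, 2015).

**Theorem 4.** *Consider the linear model, with $d\ge1$ and $\theta_0<\theta_1$ fixed and known.*

*(i) Suppose that one of the following holds:*

- *(a) the eigenvalues of $X^TX/n$ lie in $[1/\kappa,\kappa]$;*
- *(b) $X$ has i.i.d. $\mathcal N(0,1)$ entries, is independent of $G$ and $\epsilon$, and $n\ge C\sqrt p\log p$.*

*Then a randomized polynomial-time estimator $\check\beta$ satisfies, over $\mathcal C_d$ and with probability at least $1-C/p$,*
$$\frac1n\|X(\check\beta-\beta^*)\|^2\le C\,\frac{\sigma^2\sqrt p\,\log p}{n}.$$
*The constant $C$ and the degree of the polynomial depend only on $d,\theta_0,\theta_1,\kappa$.*

*(ii) Assume PC and let $X=\sqrt n\,I_p$ with $n=p$. For no $\delta>0$ does a randomized polynomial-time estimator have prediction error at most $\sigma^2p^{1/2-\delta}/n$ with probability tending to one uniformly over $\mathcal C_1$.*

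## 4 Application to the affiliation model

In the simulations of Viallon et al., the non-null coefficients share one value. Equal coefficients are connected with probability $\theta$, and unequal ones with probability $1-\theta$. For $1/2<\theta<1$, condition (1) holds at every vertex, with
$$K=(2\theta-1)\log\frac{\theta}{1-\theta}.$$
The law $\pi_G$ is unchanged when $G$ is replaced by its complement, so Theorem 2 also applies for $0<\theta<1/2$.

For every design and every support, the prediction risk in the linear model is thus at most $(1+o(1))\sigma^2\log^2(p)/(nK)$. The constant $1/K$ is about $1.20$ at $\theta=0.8$ and $12.3$ at $\theta=0.4$, two of their simulated values. By Proposition 1, the Adaptive Generalized Fused-Lasso has worst-case risk at least $c\sigma^2p/n$ at both values.

Near chance, $K\sim8(\theta-1/2)^2$. The bound of Theorem 2 is then $o(\sigma^2p/n)$ as soon as $|\theta-1/2|\gg p^{-1/2}$.

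## 5 Discussion

For orthogonal designs and fixed $d,\theta_0,\theta_1$, the worst-case prediction errors are as follows, in units of $\sigma^2/n$.

| Procedure | Error |
|---|---|
| Adaptive Generalized Fused-Lasso, any tuning | at least $cp$ |
| Best polynomial-time estimator, under PC | $p^{1/2+o(1)}$ |
| Best estimator | $(1+o(1))\,d\log^2(p)/K$ |

The fused penalty lets each edge pull two estimates together, so wrong edges produce a bias comparable to the smoothing produced by correct ones. Our estimators use edges only as evidence of membership, and correct edges then outvote wrong ones.

Some limits should be noted. The lower bounds of Theorems 3 and 4 concern the whole class $\mathcal C_d$. Smaller rates may hold on subclasses such as the affiliation model, where edges between null coefficients are informative too. Proposition 1 does not cover relaxed refitting, although Theorem 4(ii) applies to any polynomial-time implementation of it. We have not determined the exact constant for $d>\sqrt{pK}$, or the polynomial-time rate when $d$ grows.

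## 6 Appendix

Under AO, sufficiency and rescaling reduce the linear model to $y=\beta^*+\xi$ with $\xi\sim\mathcal N(0,I_p)$. Squared errors are then in units of $\sigma^2/n$. All lower bounds are proved in this form.

### 6.1 Proof of Proposition 1

Now $\beta^*=b1_A$, and the estimate, written $\hat\beta$, minimizes
$$\tfrac12\|y-\beta\|^2+\sum_jw_j|\beta_j|+\sum_{(j,\ell)\in E}\varphi(|y_j-y_\ell|)\,|\beta_j-\beta_\ell|,$$
where $w_j\ge0$ and $\varphi\ge0$ is non-increasing. We draw $A$ uniformly among the subsets of $V$ and bound the average risk.

Let $N_i(j)$ consist of the $i$ vertices $\ell\ne j$ with the smallest $|y_\ell-y_j|$. Call $j$ *exposed* if $j\in A$, $y_j\in[-1,0]$, and every $N_i(j)$ contains at least $2\alpha i$ neighbours of $j$ outside $A$. We claim that $\mathbb P(j\text{ is exposed})\ge c$ for a suitable constant $\alpha\in(0,1)$.

With probability bounded below, $j\in A$, $y_j\in[-1,0]$, and at least $c_1p$ other vertices satisfy $|y_\ell-y_j|\le1$. Given $y$ and $j\in A$, the events $\{\ell\notin A,\ G_{j\ell}=1\}$ are independent. For these vertices $y_\ell\le1$, so their probability is
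$$\theta_0/(1+e^{by_\ell-b^2/2})\ge\theta_0/3.$$
With positive probability, the $i$-th partial sum of an i.i.d. Bernoulli$(\theta_0/3)$ sequence is at least $i\theta_0/6$ for all $i$. This handles $i\le\lceil c_1p\rceil$. Larger $i$ follow by inclusion if $2\alpha=c_1\theta_0/6$, which proves the claim.

Fix any tuning. Put $D=\|\hat\beta-\beta^*\|^2$ and $\hat A=\{j:\hat\beta_j>b/2\}$, so that $|\hat A\triangle A|\le4D/b^2$. Let
$$F_j=w_j+\sum_{\ell\notin\hat A}G_{j\ell}\,\varphi(|y_j-y_\ell|).$$
When the subgradient equations are summed over $\hat A$, the internal edges cancel. Therefore
$$\sum_{j\in\hat A}F_j=\sum_{j\in\hat A}(y_j-\hat\beta_j)\le\Big|\sum_{j\in A}\xi_j\Big|+\frac2b\sqrt D\,\|\xi\|+\sqrt{pD}. \tag{2}$$

Call $j$ *spoiled* if $j\in\hat A\triangle A$, or if some $N_i(j)$ has more than $\alpha i$ elements in $\hat A\triangle A$. In the ordering of the $y_\ell$, a spoiled vertex lies in an interval where $\hat A\triangle A$ has density above $\alpha/2$. These intervals have a subfamily with the same union that covers no point more than twice. So at most $4|\hat A\triangle A|/\alpha\le CD$ vertices are spoiled.

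Let $j$ be exposed and not spoiled. Then $j\in\hat A$, and every $N_i(j)$ contains at least $\alpha i$ neighbours of $j$ outside $\hat A$. The subgradient equation at $j$ and summation by parts give
$$b/2\le\hat\beta_j-y_j\le w_j+\sum_{\ell\ne j}\varphi(|y_j-y_\ell|)\le F_j/\alpha.$$
By (2), the number of exposed vertices is at most
$$C\Big\{D+\sqrt D\,(\|\xi\|+\sqrt p)+\Big|\sum_{j\in A}\xi_j\Big|\Big\}.$$
That number does not depend on the tuning, so we may replace $D$ by its infimum $D_*$. Taking expectations gives $cp\le C\{\mathbb ED_*+\sqrt{p\,\mathbb ED_*}+\sqrt p\}$. Hence $\mathbb ED_*\ge c'p$ for large $p$. ∎

### 6.2 Two lemmas on model selection

Consider a finite family of subspaces $M\subseteq\mathbb R^n$, with probabilities $\pi(M)$ and orthogonal projections $\Pi_M$. The first lemma is a continuous-time form of progressive mixing (Yang, 2000).

**Lemma 5.** *Let $Y\sim\mathcal N(\mu,\sigma^2I_n)$ and $\varepsilon\in(0,1)$. There is an estimator $\hat\mu$, with values in the span of the models, such that for every $M$,*
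$$\mathbb E\|\hat\mu-\mu\|^2\le\|\mu-\Pi_M\mu\|^2+\frac{\sigma^2}{1-\varepsilon}\Big\{2\log\frac1{\pi(M)}+\dim(M)\log\frac1\varepsilon\Big\}.$$

In Section 2.3 we take $\varepsilon=1/p$.

*Proof.* Let $\sigma=1$. We use the following identity (George et al., 2006; Verdú, 2010). Let $Q$ be a finite mixture of Gaussian laws. Let $\hat\mu_t$ be the posterior mean, under the prior $Q$, of the drift of a Brownian motion observed up to time $t$. If the true drift is $\mu$, then
$$\frac12\int_0^\tau\mathbb E\|\hat\mu_t-\mu\|^2dt=\mathrm{KL}\Big(\mathcal N(\mu,I_n/\tau)\,\Big\|\int\mathcal N(\nu,I_n/\tau)\,dQ(\nu)\Big). \tag{3}$$

Adding an independent Brownian bridge to $tY$ gives a Brownian motion $(W_t)_{t\le1}$ with drift $\mu$. Set $Y_0=W_\varepsilon/\varepsilon$ and $\tau=1-\varepsilon$. Conditionally on $Y_0$, apply (3) to $W_{\varepsilon+t}-W_\varepsilon$ with
$$Q=\sum_M\pi(M)\,\mathcal N(\Pi_MY_0,\Pi_M/\varepsilon),$$
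and define $\hat\mu=\tau^{-1}\int_0^\tau\hat\mu_t\,dt$.

Keeping only the component $M$ of the mixture bounds the divergence in (3) by
$$\log\frac1{\pi(M)}+\frac\tau2\|\mu-\Pi_M\mu\|^2+\frac{\dim M}2\Big(\log\frac1\varepsilon-\tau\Big)+\frac{\tau\varepsilon}2\|\Pi_M(\mu-Y_0)\|^2.$$
The last term has expectation $\tau\dim(M)/2$. Jensen's inequality concludes the proof. ∎

The second lemma is a standard penalization argument (see Birgé and Massart, 2001). Put $\operatorname{pen}(M)=\dim M+\log(1/\pi(M))$.

**Lemma 6.** *Suppose that $0<\rho\le\psi''\le1$ on a closed interval $\mathcal I$ and that $\eta^*\in\mathcal I^n$. Suppose that the $\xi_i=Y_i-\psi'(\eta_i^*)$ are independent, centred and $1$-sub-Gaussian. Let $(\hat M,\hat\eta)$ minimize $J(\eta)+(26/\rho)\operatorname{pen}(M)$ over all $M$ and $\eta\in M\cap\mathcal I^n$. For any fixed $M$ and $\eta\in M\cap\mathcal I^n$, with probability at least $1-e^{-x}$,*
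$$\|\hat\eta-\eta^*\|^2\le C(\rho)\{\|\eta-\eta^*\|^2+\operatorname{pen}(M)+x\}.$$

*Proof.* A $1/2$-net of the unit sphere and a union bound show that, with the stated probability,
$$\|\Pi_{M+M'}\xi\|^2\le13\{\operatorname{pen}(M)+\operatorname{pen}(M')+x\}\quad\text{for all }M'.$$
The definition of $\hat\eta$ and Taylor's formula give
$$\frac\rho2\|\hat\eta-\eta^*\|^2\le\frac12\|\eta-\eta^*\|^2+\langle\xi,\hat\eta-\eta\rangle+\frac{26}\rho\{\operatorname{pen}(M)-\operatorname{pen}(\hat M)\}.$$
The inner product is at most
$$\frac\rho4\|\hat\eta-\eta^*\|^2+\frac\rho4\|\eta-\eta^*\|^2+\frac2\rho\|\Pi_{M+\hat M}\xi\|^2.$$
The terms in $\operatorname{pen}(\hat M)$ cancel, and the result follows. ∎

### 6.3 Proof of Theorem 2

Here and in Section 6.4, constants depend only on $B$. Let $r$ be the log-likelihood ratio of Bernoulli$(\theta_1)$ to Bernoulli$(\theta_0)$, and let $\mathbb E_1,\mathbb E_0$ be the two expectations. Under AG, $|r|\le B$ and $K\le B$. In particular,
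$$\log p=L+\log(1/K)\le CL/K. \tag{4}$$
Since $K=\mathbb E_1(e^{-r}-1+r)$, we have $2e^{-B}K\le\mathbb E_1r^2\le2e^BK$. Taylor's formula then gives
$$\mathbb E_1e^{ur}\le\exp(uK+e^{2B}u^2K),\qquad|u|\le1. \tag{5}$$
Also $1-\mathbb E_1e^{-r/2}=\frac12\mathbb E_1(1-e^{-r/2})^2\ge c_BK$, with $c_B=e^{-2B}/4$. Therefore
$$\mathbb E_0e^{r}=1,\qquad \mathbb E_0e^{r/2}=\mathbb E_1e^{-r/2}\le e^{-c_BK}. \tag{6}$$

The next lemma is the central step. Roughly, the first seed costs at most $L$ nats, and each seed makes the next one cheaper by $K$. The total is the area $L^2/(2K)$ of a triangle.

**Lemma 7.** *For every $P$ and every non-empty $A\subseteq V$,*
$$\mathbb E\log\frac1{\pi_G(A)}\le\frac{L^2+CL^{3/2}}{2K}+C\,m(A)\log p.$$

*Proof.* **Choice of parameters.** We have $K\le B(\theta_1-\theta_0)$, so $\theta_1-\theta_0>2/p^2$ for large $L$. Round $\theta_0$ up and $\theta_1$ down to the grid. Regular vertices remain regular. The partial derivatives of $K$ are bounded by $e^B$, so its relative change is $O(e^{-L})$. We may thus assume that $\theta_0,\theta_1$ are on the grid.

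Write $m=m(A)$, $k=|A|$, $T=\min\{k,\lceil L/(c_BK)\rceil\}$ and $\omega=(k,T,\theta_0,\theta_1)$. Then $T\le CL/K$ and $\pi_G\ge\pi_\omega/(2p^6)$. By (4), it suffices to treat $\pi_\omega$.

Draw $v=(v_1,\dots,v_T)$ uniformly without replacement from $A$, independently of $G$. Let $Z_t$ be the sum of $w_t(j)$ over the unused vertices. Let $q(A\mid v)$ be the probability that step 2 returns $A$. Summing over the possible seeds and applying Jensen's inequality gives
$$\mathbb E\log\frac1{\pi_\omega(A)}\le\sum_{t<T}\mathbb E\log\frac{Z_t}{k-t}+\sum_{t<T}\mathbb E\log\frac1{w_t(v_{t+1})}+\mathbb E\log\frac1{q(A\mid v)}. \tag{7}$$

**Moments of the scores.** Given the seeds, the expectation of $e^{\pm uS_t(j)}$ is a product $\prod_{i\le t}x_{v_i}$, where $x_\ell=\mathbb Ee^{\pm ur_{j\ell}}$. By Maclaurin's inequality, the mean of this product under sampling without replacement is at most the $t$-th power of the average of the $x_\ell$. For regular $j$ and $u\ge0$, condition (1) thus yields
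$$\mathbb Ee^{uS_t(j)}\le(\mathbb E_0e^{ur})^t\quad(j\notin A),\qquad \mathbb Ee^{-uS_t(j)}\le(\mathbb E_1e^{-ur})^t\quad(j\in A). \tag{8}$$
In the second bound the seeds are sampled from $A\setminus\{j\}$. This is their law given $v_{t+1}=j$, and also given that $j$ is not among them.

**First term of (7).** By (6) and (8), the regular vertices outside $A$ contribute at most $k$ to the expected sum of the terms $\min\{1,(k/p)e^{S_t(j)}\}$. The other vertices contribute at most $k+m$. Hence $\mathbb EZ_t\le3k+m$. Since $\prod_{t<T}(k-t)\ge(k/e)^T$ and $T\le k$, the first term is at most $T\log(3e)+m$.

**Second term.** There are at most $m$ irregular seeds, each costing at most $\log p$. Set $u=L^{-1/2}$ and $K'=K(1-e^{2B}u)$. Given that $v_{t+1}$ is a regular vertex $j$, Jensen's inequality, (5) and (8) give
$$\mathbb E\Big(\log\frac pk-S_t(j)\Big)_+\le\frac1u\log\Big(1+e^{u\{\log(p/k)-tK'\}}\Big)\le\Big(\log\frac pk-tK'\Big)_++\frac1u.$$
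If $k\ge1/K$, then $\log(p/k)\le L$, and the positive parts on the right sum to at most $L+L^2/(2K')$. If $k<1/K$, they sum to at most $k\log(p/k)\le L/K$. As $T/u\le CL^{3/2}/K$, the second term is at most
$$\frac{L^2+CL^{3/2}}{2K}+m\log p.$$

**Third term.** It vanishes if $T=k$. Otherwise, each irregular vertex costs at most $\log(2p)$. A regular vertex costs at most $-\log(1-1/p)+\log(1+e^{\mp S_T(j)})$, with the minus sign for $j\in A$. Using $\log(1+x)\le\sqrt x$, (6) and (8), the total is at most
$$2+pe^{-c_BKT}+m\log(2p)\le2+1/K+m\log(2p).$$
Adding the three bounds proves the lemma. ∎

To prove Theorem 2(i), condition on $G$ and apply Lemma 5 to the model defined by the groups $A_a$ of $\beta$. This model contains $X\beta$, has dimension at most $d$, and satisfies
$$\log\frac1{\pi(M)}\le(d+1)\log2+\sum_a\log\frac1{\pi_G(A_a)}.$$
Lemma 7 and (4) give the oracle inequality. The bound in terms of $p_0$ follows from $\pi_G(A)\ge1/\{2p\binom p{|A|}\}$.

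For (ii), use Lemma 6 with $\mathcal I=[-H,H]$ and $\eta=X\beta^*$, integrate over $x$, and apply Lemma 7. ∎

### 6.4 Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, we bound a Kullback–Leibler divergence and deduce a Bayes risk, following the route of Niles-Weed and Zadik (2020).

**The prior.** Let $k=\lfloor L/K\rfloor$. For large $L$, we have $k\ge cL$ and $dk\le pLe^{-L/2}\le p/2$. Draw disjoint $k$-sets $A_1,\dots,A_d$ uniformly, with union $U$. Give edges probability $\theta_1$ inside each $A_a$ and $\theta_0$ elsewhere, so that (1) holds. Let $y=\sqrt t\,1_U+\xi$.

Let $D(t)$ be the divergence of the law of $(G,y)$ from $G(p,\theta_0)\otimes\mathcal N(0,I_p)$. We first show that
$$D(L)\le C\,dk\,L^{3/4}. \tag{9}$$

**Proof of (9).** Write $r(F)$ for the sum of the edge log-likelihood ratios over the pairs inside a set $F$. The likelihood ratio of $(G,y)$ is the average, over an independent copy $(A'_b)$ of the groups with union $U'$, of
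$$\exp\Big\{\sum_{j\in U'}(\sqrt L\,y_j-L/2)+\sum_br(A_b')\Big\}.$$
Condition on the true groups, on $(y_j)_{j\in U}$, and on the edges inside the true groups. All other factors are independent with mean one. Jensen's inequality gives
$$D(L)\le\mathbb E\log\mathbb E_{A'}\exp\Big\{\sum_{j\in U\cap U'}(L/2+\sqrt L\,\xi_j)+\sum_{a,b}r(A_a\cap A_b')\Big\}.$$
Revealing memberships one vertex at a time shows that prescribed intersections $A_a\cap A_b'=F_{ab}$ have probability at most $(2k/p)^{\sum|F_{ab}|}$. Moreover $2k/p\le2Le^{-L}$. The sum over these intersections then factorizes over $a$, and
$$D(L)\le dk\{\sqrt L+\log(2L)\}+d\,\mathbb E\log\Xi,\qquad \Xi=\sum_{(F_1,\dots,F_d)}\prod_be^{\,r(F_b)-L|F_b|/2}.$$
The sum runs over tuples of disjoint, possibly empty, subsets of $A_1$.

Call a set small if it has at most $k/\sqrt L$ elements, and large otherwise. Then $\Xi\le\Xi_{\rm s}\Xi_{\rm l}$. Here $\Xi_{\rm s}$ restricts the sum to tuples of small sets, and $\Xi_{\rm l}$ to tuples of large or empty sets.

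A tuple of small sets contains at most $k^2/\sqrt L$ internal pairs. By (5) with $u=1$, and because $d\le e^{L/2}$,
$$\mathbb E\,\Xi_{\rm s}\le e^{CKk^2/\sqrt L}\,(1+de^{-L/2})^k\le e^{Ck\sqrt L}.$$

A tuple in $\Xi_{\rm l}$ has at most $\sqrt L$ non-empty sets. The number of such tuples is at most
$$(d+1)^{\sqrt L}(1+\sqrt L)^k\le e^{Ck\sqrt L}.$$
Since $K\binom{|F|}2\le L|F|/2$, inequality (5) shows that the $u$-th power of each summand has expectation at most $e^{Cu^2kL}$, for $0<u\le1$. Subadditivity of $x\mapsto x^u$ gives
$$\mathbb E\log\Xi_{\rm l}\le u^{-1}\log\mathbb E\,\Xi_{\rm l}^u\le Ck(\sqrt L/u+uL).$$
The choice $u=L^{-1/4}$ proves (9).

**From divergence to risk.** Let $h(t)=\mathbb E\|\mathbb E(1_U\mid G,y)\|^2$. This function is non-decreasing, since a smaller $t$ can be simulated by adding noise. The minimum mean squared error for $1_U$ is $dk-h(t)$.

By Guo et al. (2005), the derivative in $t$ of the mutual information $I(1_U;y\mid G)$ is half this error. Also,
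$$D(t)=D(0)+tdk/2-I(1_U;y\mid G).$$
Hence $D'(t)=h(t)/2$. At $t=L-L^{7/8}$, inequality (9) and $D(t)\ge0$ give
$$h(t)\le\frac{2D(L)}{L-t}\le C\,dk\,L^{-1/8}.$$
The Bayes risk for $\beta^*=\sqrt t\,1_U$ is therefore
$$t\{dk-h(t)\}\ge(1-CL^{-1/8})\,dL^2/K.$$
To make the $A_a$ the groups of $\beta^*$, give $A_a$ the value $\sqrt t+a\zeta$ and let $\zeta\downarrow0$. The Bayes risk of this finitely supported prior is continuous in $\zeta$, so the lower bound holds for $\mathcal C_d$.

**Larger $d$.** Split $V$ into $d$ blocks of size $\lfloor p/d\rfloor$, with no other edges and with any remaining coefficients null. Use the one-group prior independently in each block, perturbing the values as above. The Bayes risks add, and $\log(\lfloor p/d\rfloor K)\ge\varepsilon L-\log2$ for large $L$. This proves the last assertion. ∎

### 6.5 Proof of Theorem 4(i)

We may assume that $p$ is large. Set $\Delta=\theta_1-\theta_0$ and $\bar\theta=(\theta_0+\theta_1)/2$. Fix an integer $T$ such that $de^{-T\Delta^2/8}\le\Delta/10$.

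With an independent $\zeta\sim\mathcal N(0,I_n)$, form $Y'=Y+\sigma\zeta$ and $Y''=Y-\sigma\zeta$. Given $X$, these are independent observations with noise variance $2\sigma^2$.

**The algorithm.** We build a tree of depth $d$. A node is a pair $(M,R)$, where $R\subseteq V$ is the set of untreated vertices and $M$ is a space of vectors vanishing on $R$. The root is $(\{0\},V)$.

At each node we compute a pilot $\tilde\beta\in\mathbb R^R$. In case (a), it is the restriction to $R$ of the least squares estimate based on $Y'$. In case (b), it is $X_R^T\Pi Y'/(n-\dim M)$, where $\Pi$ projects onto $(XM)^\perp$; nodes with $\dim M>n/2$ are then leaves. A node has two kinds of children.

- *Fusing.* For $v\in V^T$, put
$$U_v=\Big\{\ell\in R:\sum_iG_{\ell v_i}\ge\bar\theta T\Big\},\qquad z_j=\sum_{\ell\in U_v}G_{j\ell}\tilde\beta_\ell.$$
For each superlevel set $F\subseteq R$ of $z$ or $-z$, a child adds $1_F$ to $M$ and removes $F$ from $R$.
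- *Freeing.* For each superlevel set $F$ of $|\tilde\beta|$, a child adds the coordinate vectors indexed by $F$ to $M$ and removes $F$ from $R$.

There are at most $p^C$ nodes. We select among their spaces $XM$ by Lemma 6, applied to $Y''/(\sqrt2\sigma)$ with uniform weights. The whole procedure takes polynomial time.

**Two events.** Let $g_A(j)=|A|^{-1}\sum_{\ell\in A}G_{j\ell}$. By Hoeffding's inequality, with probability at least $1-1/p$, every true group with $|A|\ge\sqrt p$ satisfies
$$g_A\ge\bar\theta+\Delta/4\ \text{ on }A,\qquad g_A\le\bar\theta-\Delta/4\ \text{ outside }A. \tag{10}$$

Call a pair $(M,R)$ *correct* if it is obtained by fusing some true groups and freeing some others of size at most $2\sqrt p$. There are at most $3^d$ correct pairs, and they are deterministic. Each has $\dim M\le2d\sqrt p$ and $\beta^*-\beta_R^*\in M$, where $\beta^*_R$ is $\beta^*$ set to zero outside $R$.

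Consider the coordinate vectors of $\mathbb R^R$ and the vectors $(G_{j\ell}1\{\ell\in U_v\})_{\ell\in R}$. With probability at least $1-C/p$, for every correct pair and every such vector $\phi$,
$$|\langle\phi,\tilde\beta-\beta_R^*\rangle|\le\lambda\|\phi\|,\qquad\|X\beta_R^*\|^2\le Cn\|\beta_R^*\|^2. \tag{11}$$

In case (a), Gaussian tails and the eigenvalue bounds give (11) with $\lambda^2=C\sigma^2\log(p)/n$.

In case (b), $\Pi$ is independent of $X_R$ and of the noise. So, given $G$, $\langle\phi,\tilde\beta\rangle$ is distributed as an average of at least $n/2$ independent products of two centred, jointly Gaussian variables. Their variances are $\|\phi\|^2$ and $2\sigma^2+\|\beta_R^*\|^2$, and their covariance is $\langle\phi,\beta_R^*\rangle$. Bernstein's inequality and a chi-square bound give (11) with
$$\lambda^2=C(\sigma^2+\|\beta_R^*\|^2)\log(p)/n.$$

**Progress.** Work on these events, and let $C_1=\max(4d,10/\Delta)$. At a correct node, choose an untreated group $A$, with value $b$, that maximizes $h=|b|\max(|A|,\sqrt p)$. We show that the node has a correct child treating at least one more group whenever $h>C_1\sqrt p\,\lambda$.

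Suppose first that $|A|\ge\sqrt p$. Then $h=|b||A|$ and $\|\beta_R^*\|_1\le dh$. Draw $v_1,\dots,v_T$ independently and uniformly from $A$. By (10), each vertex of $R$ lies in $U_v\triangle A$ with probability at most $e^{-T\Delta^2/8}$. Some $v$ therefore satisfies
$$\sum_{\ell\in U_v\triangle A}|\beta_\ell^*|\le\Delta h/10.$$
For this $v$, (11) gives
$$\big|z_j-b|A|g_A(j)\big|\le\Delta h/10+\sqrt p\,\lambda\le\Delta h/5.$$
By (10), $A$ is a superlevel set of $\operatorname{sign}(b)z$, so it can be fused.

Suppose next that $|A|<\sqrt p$. Then $|b|$ is the largest untreated absolute value, and $|b|>4d\lambda$. Every untreated group with absolute value at least $|b|/2$ has size at most $2\sqrt p$. The interval $[|b|/2,|b|]$ contains an open subinterval of length at least $|b|/(2d)>2\lambda$ that contains no untreated $|\beta_j^*|$. Thresholding $|\tilde\beta|$ at its midpoint selects a non-empty union of these groups, which can be freed.

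**Conclusion.** After at most $d$ steps, we reach a correct node where every untreated group satisfies $|b|\le C_1\lambda$ and $|b||A|\le C_1\sqrt p\,\lambda$. There,
$$\|\beta_R^*\|^2\le dC_1^2\sqrt p\,\lambda^2.$$
In case (b), the condition $n\ge C\sqrt p\log p$ lets us absorb the term in $\|\beta_R^*\|^2$ on the right. In both cases, (11) gives $\|X\beta_R^*\|^2\le C\sigma^2\sqrt p\log p$. Lemma 6, applied conditionally on $(X,G,Y')$ to this node with $x=\log p$, completes the proof. ∎

### 6.6 Proof of Theorem 4(ii)

Suppose that such an estimator exists, with $\delta<1$ without loss of generality. Let $k=\lfloor p^{1/2-\delta/4}\rfloor$. We construct a test for a planted clique of size $2k$ in $G(2p,\theta_0)$; if the number of vertices is odd, we discard one. Split the vertices into fixed halves $V$ and $W$, and let $G$ be the graph induced on $V$.

We turn the edges between $V$ and $W$ into responses by Gaussianization, as in Ma and Wu (2015) and Brennan et al. (2018). Let $\mu=1/\log p$, and let $f_0,f_\mu$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. For $(j,w)\in V\times W$, draw $\zeta_{jw}$ from $f_\mu$ if the edge is present. Otherwise draw it from the density proportional to $(f_0-\theta_0f_\mu)_+$, by rejection from $f_0$. The acceptance probability is at least $1-\theta_0$.

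The function $f_0-\theta_0f_\mu$ is negative only beyond $\log(1/\theta_0)\log p$, so its negative part has mass $o(p^{-2})$. A Bernoulli$(\theta_0)$ edge is thus mapped to $\mathcal N(0,1)$ up to total variation $o(p^{-2})$. Set
$$y_j=p^{-1/2}\sum_{w\in W}\zeta_{jw}.$$

Condition on the planted clique. Let $A$ be its part in $V$, and let $k'$ be the size of its part in $W$. Up to total variation $o(1)$,
$$y=b1_A+\xi,\qquad b=\mu k'/\sqrt p,$$
with $\xi\sim\mathcal N(0,I_p)$ independent of $G$. The edge probabilities are $1$ inside $A$ and $\theta_0$ elsewhere, so this model belongs to $\mathcal C_1$.

With probability tending to one, $|A|$ and $k'$ are both $(1+o(1))k$. Then
$$kb^2\asymp p^{1/2-3\delta/4}/\log^2p\gg p^{1/2-\delta}.$$
Hence the set where the estimate exceeds $b/2$ differs from $A$ in $o(k)$ vertices, with probability tending to one.

The test declares a clique if some superlevel set of the estimate has at least $k/2$ vertices and edge density at least $(1+\theta_0)/2$ in $G$. By the preceding paragraph, its power tends to one. Without a planted clique, Hoeffding's inequality bounds the probability that any such set exists by
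$$\sum_{i\ge k/2}p^ie^{-ci^2}=o(1).$$
This contradicts PC. ∎
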